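# Hardness of learning valid multi-linear representations with arbitrary coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** A multi-linear representation (MLR) writes a probability distribution as a linear combination of conjunctions. We study how to learn a $t$-term MLR over $n$ Boolean variables from samples, to $L_1$ error $\varepsilon$, when the coefficients may be negative and the output must be an MLR that is nowhere negative. The output may have as many terms as the running time allows.

We prove that this cannot be done in time polynomial in $n$, $t$ and $1/\varepsilon$ unless NP = RP. Under the randomized Exponential Time Hypothesis it takes time $2^{\Omega(n)}$ already for $t=1/\varepsilon=n^{O(\log n)}$. Tabulating the distribution is then optimal up to the constant in the exponent. The targets in this exponential bound can be learned in time $n^{O(\log n)}$ if the output may take negative values. Both lower bounds also hold when the output is a nonnegative function given as a signed mixture of products, a weighted automaton or a tree tensor network.

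**Keywords** Learning probability distributions · Multi-linear polynomials · Negative probabilities · Hardness of learning

## 1 Introduction

Subtraction can make a probabilistic model more compact without making inference harder. The multi-linear representations (MLR) of Roth and Samdani (2009) are a simple example: their marginals can be computed in linear time, whatever the signs of the coefficients. However, a polynomial with negative coefficients need not be a distribution. Roth and Samdani proved that checking nonnegativity is NP-hard. They concluded that learning with arbitrary coefficients is hard, and restricted their algorithms to positive coefficients.

For learning from samples, this conclusion needs a further argument. A learner has to produce a valid model, and it may be able to do so without checking anything. The reduction of Roth and Samdani uses terms with at most three literals. Distributions with such terms can be learned validly in polynomial time, by estimating the coefficients and adding a small constant. It is natural to ask whether a better algorithm could remove the restriction on signs altogether.

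In this paper we show that it cannot, under standard assumptions. A polynomial-time learner with valid output implies NP = RP. Under the randomized Exponential Time Hypothesis (ETH), such a learner needs time $2^{\Omega(n)}$ when the number of terms and the inverse accuracy are $n^{40\log n}$. In contrast, MLR with positive coefficients can be learned validly in quasi-polynomial time.

The lower bounds hold although the target is exactly an MLR of the stated size and the learner may choose both the size and the structure of its output. They do use small error: inverse polynomial in the first bound and inverse quasi-polynomial in the second.

Each hard target is a polynomial $g$ of logarithmic degree plus one additional term. That term has so little mass that the samples do not reveal it, but it cancels the negative values of $g$. We construct $g$ so that every accurate way of cancelling these values, within the model classes above, discloses information about the solution of a satisfiability instance.

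### 1.1 Related work

MLR with positive coefficients are mixtures of uniform distributions on subcubes. Chen and Moitra (2019) learn them in time $O_t(n^{O(\log t)}\mathrm{poly}(1/\varepsilon))$. The known evidence of hardness comes from decision trees and sparse parities, and gives a lower bound of $n^{\Omega(\log t)}$ for statistical query algorithms (Feldman et al. 2008; Chen and Moitra 2019). That bound is quasi-polynomial and unrelated to validity. Kearns et al. (1994) proved hardness of learning probabilistic automata under an average-case assumption on noisy parities.

For weighted automata, invalid outputs are known as the *negative probability problem* (see Srinivasan et al. 2020). Testing nonnegativity of automata and tensor networks is NP-hard or undecidable, depending on the setting (Denis and Esposito 2004; Kliesch et al. 2014). Models that are nonnegative by construction avoid the test (Glasser et al. 2019; Loconte et al. 2024). Leland and Choi (2025) and Li et al. (2026) prove NP-hardness of approximating a succinctly described distribution by a tractable model. In those results the algorithm receives no samples, and marginal inference for the described target is already hard.

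Our results are closer in form to hardness of proper concept learning (Pitt and Valiant 1988; Alekhnovich et al. 2008). We are not aware of an earlier NP-hardness result, or an exponential lower bound, for learning MLR from samples of an MLR.

The proof borrows several ideas:

- Computing parities by low-degree polynomials modulo a power of two is the modulus amplification of Toda (1991) and Beigel and Tarui (1994).
- Quadratics that are nonnegative only because of integrality appear in the knapsack lower bound of Grigoriev (2001).
- Replacing a sparse pseudorandom measure by a bounded function follows Green and Tao (2008).
- Sivakumar (1999) showed that a unique satisfying assignment can be recovered from a procedure that merely excludes values of logarithmically many bits.

## 2 Preliminaries

All variables are Boolean and logarithms are to base two. A *term* is a product of literals $x_i$ and $1-x_i$. An MLR is a real linear combination of terms. It is *valid* if its values are nonnegative and sum to one, and *positive* if in addition its coefficients are nonnegative.

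We write $\mathbb E$ for the average over uniformly random inputs, and $\mathbf E$ for expectation over the random choices in a construction. For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients in the basis of multi-linear monomials. Then $\|FG\|\le\|F\|\,\|G\|$ and $|F(x)|\le\|F\|$. A polynomial with integer coefficients has at most $\|F\|$ monomials.

A function on $\{0,1\}^n$ has *width* at most $s$ if there is a rooted binary tree whose leaves are the variables, with the following property. For every node, arrange the values of the function in a matrix whose rows are the assignments to the variables below the node and whose columns are the assignments to the others. This matrix has rank at most $s$.

An MLR with $s$ terms has width at most $s$. The same holds for a signed mixture of $s$ product functions, an $s$-state weighted automaton reading the variables in any fixed order, and a tree tensor network of bond dimension $s$. Their squares have width at most $s^2$.

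A *valid learner of cost* $T=T(n,t,\varepsilon)$ is a randomized algorithm that receives $n,t,\varepsilon$ and independent samples from a valid MLR $P$ with at most $t$ terms. Within $T$ steps it outputs a Boolean circuit computing a rational-valued function $H$. With probability at least $2/3$,

$$H\ge0,\qquad H\text{ has width at most }T,\qquad \sum_x|H(x)-P(x)|\le\varepsilon .\tag{1}$$

The learner need not normalize $H$, exhibit the tree, or certify any part of (1). A learner that outputs a nonnegative model of one of the kinds above, with rational parameters, meets this definition with polynomial overhead.

We use three results from complexity theory. The *unique assignment problem of size* $\ell$ is to find the satisfying assignment of a 3-CNF that has exactly one, and has at most $\ell$ variables and $\ell$ clauses.

- **(F1)** SAT reduces to the unique assignment problem in randomized polynomial time (Valiant and Vazirani 1986).
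- **(F2)** Randomized ETH states that, for some $c>0$, 3-SAT on $n$ variables has no randomized $O(2^{cn})$-time algorithm. It implies that, for some $\gamma_0>0$, the unique assignment problem has no randomized $O(2^{\gamma_0\ell})$-time algorithm. This combines Calabro et al. (2008) with the sparsification lemma of Impagliazzo et al. (2001), which introduces no new satisfying assignments.
- **(F3)** For $m\le\ell$, there is a pairwise independent family of functions $\{0,1\}^\ell\to\{0,1\}^m$ with circuits of size $O(\ell)$ that can be sampled in polynomial time (Ishai et al. 2008).

## 3 Representational issues: hiding negative values

In this section we turn a formula into a polynomial whose negative values are costly to remove.

Given integers $N$ and $m$, set

$$K=2304\,m,\qquad b=\lceil\log(N+1)\rceil,\qquad D=\lceil 6K/b\rceil^{\,b},\qquad M=D^{40},\qquad L=200N .$$

We call $(N,m)$ *admissible* if $N$ exceeds a sufficiently large absolute constant, $b\le K\le N$, and $M\le2^m$. In that case $N<2^b\le2N$ and $D\ge6^b>N^{2.5}$. We will repeatedly use the consequence that a fixed multiple of $N^2$ is at most $D$.

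Throughout the section $(N,m)$ is admissible, and $\Psi(u,v)$ is a 3-CNF with at most $N$ clauses over $u\in\{0,1\}^m$ and $v\in\{0,1\}^N$.

### 3.1 The polynomial

We keep the variables $u$ and encode $v$ by new variables $x\in\{0,1\}^L$. A *random pair* is a monomial $x_ix_{i'}$, where $i$ and $i'$ are independent and uniform in $[L]$. Draw independent random pairs $p_{j,l}$ for $0\le j\le N$ and $1\le l\le K$. For $1\le j\le N$, define

$$q_j=\bigoplus_{l=1}^Kp_{j,l},\qquad \tilde q_j=\sum_{I\subseteq[K],\ 1\le|I|\le b}(-2)^{|I|-1}\prod_{l\in I}p_{j,l}.$$

Expanding $q_j=\frac12\big(1-\prod_l(1-2p_{j,l})\big)$ shows that $\tilde q_j\equiv q_j\pmod{2^b}$. Also,

$$1+\|\tilde q_j\|\le2^b\sum_{i\le b}\binom Ki\le(2eK/b)^b\le D .$$

The number of clauses falsified by $(u,v)$ is a sum of at most $N$ products of at most three literals. Substitute $\tilde q_j$ for $v_j$ in this sum, and call the result $A(u,x)$. Then $\|A\|\le ND^3\le D^4$ and $\deg A\le6b$. Since the number of falsified clauses is less than $2^b$,

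$$2^b\text{ divides }A(u,x)\iff\Psi(u,q(x))\text{ is true}.\tag{2}$$

Next we express divisibility as an equation. Draw independent weights $w_1,\dots,w_K$ uniformly from the integers in $[-4D^4,4D^4]$. Let $r$ be least with $2^{r-1}\ge D^5$, and introduce variables $y\in\{0,1\}^r$. Put

$$Y(x)=\sum_{l=1}^Kw_l\,p_{0,l}(x),\qquad V(y)=-2^{r-1}+\sum_{i=1}^r2^{i-1}y_i .$$

We have $|A/2^b-Y|\le(1+4K)D^4<D^5$. Hence every integer value of $A/2^b-Y$ equals $V(y)$ for some $y$.

Finally, let $a$ be least with $2^a\ge L+7$. Draw independent copies $(A_{\alpha'},Y_{\alpha'})$ of this construction for all $\alpha'\in\{0,1\}^a$, and introduce variables $\alpha\in\{0,1\}^a$ that select a copy. Define

$$\Delta=\sum_{\alpha'}\mathbf 1[\alpha=\alpha']\big(A_{\alpha'}(u,x)-2^bY_{\alpha'}(x)\big)-2^bV(y),\qquad g=\Delta^2-1 .$$

We record the size of $g$. Since $2^a<2L+14$ and $2^r<4D^5$,

$$2^{a+r+1}\le D^6.\tag{3}$$

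In particular $a+r\le m$, so the number of variables $n=m+a+r+L$ lies between $200N$ and $201N$. Moreover,

$$\|\Delta\|\le4^a(1+4K2^b)D^4+2^{b+r+1}\le2D^6 .$$

Changing $y_1$ changes $\Delta$ by $2^b\ge4$, so $\mathbb E\Delta^2\ge4$. It follows that

$$\|g\|+1\le D^{13},\qquad\mathbb Eg\ge1,\qquad\deg g\le2a+12b\le14\log n.\tag{4}$$

The polynomial $g$ has integer coefficients and can be written out in time $D^{O(1)}$.

The only negative value that $g$ can take is $-1$, at the points where $\Delta=0$. By (2),

$$g\ge-1,\qquad\text{and}\qquad g(u,\cdot)\ge0\ \text{ whenever }\Psi(u,\cdot)\text{ is unsatisfiable}.\tag{5}$$

### 3.2 The negative points look numerous

When $\Psi(u,\cdot)$ is satisfiable, the negative points of $g(u,\cdot)$ may form an exponentially small fraction of its domain. We show that, to tests of product form, they look like a set of density at least $D^{-O(1)}$.

A *cut* is a partition of the variables $x$ into two parts, each of size at least $L/3$. Given a cut, write $x=(\xi,\zeta)$. The *box norm* of a complex function $F$ is defined by

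$$\|F\|_\square^4=\mathbb E_{\xi,\xi',\zeta,\zeta'}\ F(\xi,\zeta)\,\overline{F(\xi',\zeta)}\ \overline{F(\xi,\zeta')}\,F(\xi',\zeta').$$

This is the normalized Schatten 4-norm of the matrix $F$. Consequently, for functions $\phi(\xi)$ and $\phi'(\zeta)$ bounded by one in absolute value,

$$|\mathbb E[F\phi\phi']|\le\|F\phi\phi'\|_\square\le\|F\|_\square.\tag{6}$$

Every monomial has the form $\phi\phi'$, so $\|FG\|_\square\le\|F\|_\square\|G\|$ for every polynomial $G$. Summing the exponential series gives

$$\|Fe^{iG}\|_\square\le e^{\|G\|}\|F\|_\square.\tag{7}$$

**Lemma 1** *Fix a cut and a complex function $\Phi(x)$. Let $p_1,\dots,p_J$ be random pairs, and let $\omega_1,\dots,\omega_J$ be random complex numbers of modulus one with a common real mean $\lambda\le1/2$. Suppose all of these are independent. Then*

$$\mathbf E\,\Big\|\Phi\prod_{l=1}^J\omega_l^{\,p_l}\Big\|_\square\le e^{-J/576}\,\big\||\Phi|\big\|_\square+e^{-2N}\max|\Phi| .$$

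*Proof* Fix $\xi,\xi',\zeta,\zeta'$. Let $d$ be the Hamming distance between $\xi$ and $\xi'$, and $d'$ that between $\zeta$ and $\zeta'$. In the product defining the box norm, $\omega_l$ has exponent

$$p_l(\xi,\zeta)-p_l(\xi',\zeta)-p_l(\xi,\zeta')+p_l(\xi',\zeta').$$

This is $\pm1$ if one index of $p_l$ is a coordinate where $\xi,\xi'$ differ and the other is a coordinate where $\zeta,\zeta'$ differ. Otherwise it is zero. The first case has probability $\kappa=2dd'/L^2\le1/2$. Since $\lambda$ is real, the expected contribution of $\omega_l$ is $1-\kappa(1-\lambda)$, which lies in $[0,1-\kappa/2]$.

By Hoeffding's inequality, $d,d'\ge L/12$ for all but a fraction $2e^{-L/24}$ of the quadruples. When both bounds hold, $\kappa/2\ge1/144$. The expected fourth power of the norm is therefore at most

$$e^{-J/144}\big\||\Phi|\big\|_\square^4+2e^{-L/24}\max|\Phi|^4.$$

Apply Jensen's inequality, take fourth roots, and use $L=200N$. □

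Put $\delta=e^{-K/576}=e^{-4m}$ and $\eta=24N\delta$. Admissibility gives $\eta\le1/2$ and $2^Ne^{-2N}\le\delta$.

**Lemma 2** *Suppose $\Psi(u^*,\cdot)$ is satisfiable. With probability at least $0.99$ over the construction, the following holds for every cut. There are values of $\alpha$ and $y$, and real functions $\nu(x)\ge0$ and $\psi(x)$, such that*

$$\mathbb E\nu\ge D^{-6},\qquad|\psi|\le1,\qquad\|\nu-\psi\|_\square\le\eta,$$

*and $g(u^*,\alpha,y,x)=-1$ wherever $\nu(x)>0$.*

*Proof* Fix $v^*$ such that $\Psi(u^*,v^*)$ is true. We show that for a fixed cut, a fixed $\alpha$ works with probability at least $1/2$. The copies are independent and there are at most $2^L$ cuts, so the total failure probability is then at most $2^L2^{-(L+7)}<0.01$.

Drop the subscript $\alpha$, and set

$$\mu(x)=2^N\,\mathbf 1[q(x)=v^*],\qquad G(x)=A(u^*,x)/2^b-Y(x).$$

By (2), $G$ is an integer on the support of $\mu$. We have

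$$\mu-1=\sum_{\emptyset\ne S\subseteq[N]}\ \prod_{j\in S}(-1)^{v_j^*}\prod_{l=1}^K(-1)^{p_{j,l}}.$$

Apply Lemma 1 to each summand, with $J=K|S|$ and $\lambda=-1$. For every fixed $\Phi$ of modulus one, this gives

$$\mathbf E\|(\mu-1)\Phi\|_\square\le(1+\delta)^N-1+2^Ne^{-2N}\le3N\delta.\tag{8}$$

We now treat small and large frequencies $\theta\in[-\pi,\pi]$ separately.

First let $|\theta|\le D^{-4}$. Then $\|\theta A(u^*,\cdot)/2^b\|\le1$. The polynomial $Y$ is independent of $\mu$, so we may condition on it and use (8). Together with (7), this yields

$$\mathbf E\|(\mu-1)e^{i\theta G}\|_\square\le e\cdot\mathbf E\|(\mu-1)e^{-i\theta Y}\|_\square\le9N\delta.\tag{9}$$

Next let $D^{-4}<|\theta|\le\pi$. The number $\omega_l=e^{-i\theta w_l}$ has a real mean, of absolute value at most

$$\frac1{(8D^4+1)\,|\sin(\theta/2)|}\le\frac\pi8<\frac12 .$$

Condition on the pairs $p_{j,l}$ with $j\ge1$, which determine $\mu$ and $A$. Apply Lemma 1 to the pairs $p_{0,l}$, with $\Phi=\mu\,e^{i\theta A(u^*,\cdot)/2^b}$. By (8), $\mathbf E\|\mu\|_\square\le1+3N\delta\le2$, and so

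$$\mathbf E\|\mu e^{i\theta G}\|_\square\le\delta\,\mathbf E\|\mu\|_\square+2^Ne^{-2N}\le3\delta.\tag{10}$$

Define

$$\Gamma=\|\mu-1\|_\square+\frac1{2\pi}\int_{|\theta|\le D^{-4}}\|(\mu-1)e^{i\theta G}\|_\square\,d\theta+\frac1{2\pi}\int_{D^{-4}<|\theta|\le\pi}\|\mu e^{i\theta G}\|_\square\,d\theta .$$

By (8)–(10), $\mathbf E\Gamma\le12N\delta$. Thus $\Gamma\le\eta$ with probability at least $1/2$. Assume that this happens.

Then $\mathbb E\mu\ge1-\eta\ge1/2$. On the support of $\mu$, the function $G$ takes values among the $2^r$ numbers $V(y)$. Hence for some $y$ the function

$$\nu=\mu\cdot\mathbf 1[G=V(y)]=\frac1{2\pi}\int_{-\pi}^{\pi}\mu\,e^{i\theta(G-V(y))}\,d\theta$$

has mean at least $2^{-r-1}\ge D^{-6}$. On its support $\Delta=0$, so $g=-1$. Take

$$\psi=\frac1{2\pi}\int_{|\theta|\le D^{-4}}e^{i\theta(G-V(y))}\,d\theta .$$

This function is real and bounded by one. The triangle inequality gives $\|\nu-\psi\|_\square\le\Gamma\le\eta$. □

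### 3.3 The cost of restoring validity

A hypothesis of small width may have enormous parameters that cancel one another. The next lemma handles this by discarding a few rows and columns.

**Lemma 3** *Fix a cut. Let $\nu\ge0$ and $\psi$ be real functions with $\mathbb E\nu\ge\beta$, $|\psi|\le1$ and $\|\nu-\psi\|_\square\le\eta$, where $0<\beta\le1$. Let $\rho(\xi,\zeta)$ be a real matrix of rank at most $s$, with $\rho\ge1$ on the support of $\nu$ and $\mathbb E|\rho|\le\Lambda$, where $\Lambda\ge1$. Put $B=64s\Lambda/\beta^2$. If $12sB\eta\le\beta$, then*

$$\mathbb E\min(|\rho|,B)\ge\beta/2 .$$

*Proof* Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the column space of $\rho$, with the norm $\mathbb E_\xi|\cdot|$. We obtain a sum of at most $s$ products,

$$\rho(\xi,\zeta)=\sum_i\phi_i(\xi)\phi_i'(\zeta),\qquad\mathbb E|\phi_i|=1,\qquad|\phi_i'(\zeta)|\le\mathbb E_\xi|\rho(\xi,\zeta)| .$$

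Consider the rectangle

$$R=\Big\{\xi:\sum_i|\phi_i(\xi)|\le8s/\beta\Big\}\times\Big\{\zeta:\mathbb E_\xi|\rho(\xi,\zeta)|\le8\Lambda/\beta\Big\}.$$

By Markov's inequality its complement has measure at most $\beta/4$. On $R$ we have $|\rho|\le B$. Also, each $\phi_i\phi_i'\mathbf 1_R$ is $B$ times a product of a function of $\xi$ and a function of $\zeta$, both bounded by one. Using (6), we get

$$\mathbb E\min(|\rho|,B)\ge\mathbb E[\psi\rho\mathbf 1_R]\ge\mathbb E[\nu\rho\mathbf 1_R]-sB\eta\ge\mathbb E[\nu\mathbf 1_R]-sB\eta .$$

Two further applications of (6) give

$$\mathbb E[\nu\mathbf 1_R]\ge\mathbb E[\psi\mathbf 1_R]-\eta\ge\mathbb E\psi-\beta/4-\eta\ge3\beta/4-2\eta .$$

Finally, $(2+sB)\eta\le3sB\eta\le\beta/4$. □

For a function $h$ of all $n$ variables, define its truncated error at $u$ by

$$\mathrm{err}_h(u)=\mathbb E_{\alpha,y,x}\min\big(|h-g|(u,\alpha,y,x),\ 2^{3m}\big).$$

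The truncation allows this quantity to be estimated by sampling.

**Theorem 1** *Let $(N,m)$ be admissible and let $\Psi(u^*,\cdot)$ be satisfiable. With probability at least $0.99$ over the construction of $g$, every function $h\ge0$ of width at most $2^m$ with $\mathbb E|h-g|\le1$ satisfies*

$$\mathrm{err}_h(u^*)\ge D^{-12}.$$

*Proof* Assume the conclusion of Lemma 2, which does not depend on $h$. Take a tree that witnesses the width of $h$. Starting at the root, move to the child with more $x$-variables below it, until at most $2L/3$ remain. At least $L/3$ remain at that point, so the node defines a cut. Let $\alpha,y,\nu,\psi$ be given by Lemma 2 for this cut, and put

$$\rho(x)=(h-g)(u^*,\alpha,y,x).$$

Fixing variables passes to a submatrix, and each monomial of $g$ has rank at most one. Hence $\rho$ has rank at most $2^m+D^{13}\le s:=2^{m+1}$. By (3), $\mathbb E|\rho|\le2^{m+a+r}\le\Lambda:=2^mD^6$. Since $h\ge0$, we have $\rho\ge1$ on the support of $\nu$.

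Take $\beta=D^{-6}$. Then $B=128\cdot2^{2m}D^{18}\le2^{2m}D^{19}\le2^{3m}$, and

$$12sB\eta/\beta\le576N\cdot2^{3m}D^{25}\delta\le2^{4m}e^{-4m}\le1 .$$

Lemma 3 gives $\mathbb E\min(|\rho|,2^{3m})\ge D^{-6}/2$. The chosen pair $(\alpha,y)$ has probability $2^{-a-r}$, so (3) completes the proof. □

## 4 Hardness of learning

An accurate hypothesis has small error at most values of $u$. By Theorem 1, the value $u^*$ must be one of the few exceptions. We use this to narrow down a satisfying assignment.

### 4.1 From a learner to a short list

**Lemma 4** *Let $(N,m)$ be admissible, and suppose that $\Psi(u,\cdot)$ is satisfiable for exactly one value $u=u^*$. Suppose that a valid learner has cost at most $2^m/100$ on $n$ variables, for some given $t\ge M$ and $\varepsilon\le1/M$. Then in randomized time $2^{O(m)}$ we can compute a list of at most $2^m/10$ strings that contains $u^*$ with probability at least $0.6$.*

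*Proof* Construct $g$ and consider

$$f=g+\mathbf 1[u=u^*],\qquad Z=\mathbb Ef=\mathbb Eg+2^{-m},\qquad P=\frac f{2^nZ}.\tag{11}$$

By (4) and (5), $P$ is a valid MLR with at most $D^{13}\le t$ terms, and $1\le Z\le D^{13}$. We can compute $Z$ without knowing $u^*$.

In place of $P$, we sample from the distribution proportional to $g_+=\max(g,0)$. By (5), $0\le f-g_+\le\mathbf 1[u=u^*]$, so the two distributions have total variation distance at most $2^{-m}$. The learner reads at most $2^m/100$ samples, so the substitution changes its output distribution by at most $0.01$. Since $\mathbb Eg_+\ge1$ and $g_+\le D^{13}$, rejection sampling supplies all the samples in time $2^{O(m)}$, except with probability $0.01$.

Run the learner for at most $2^m/100$ steps, and put $h=2^nZH$. If (1) holds, then $h\ge0$, its width is at most $2^m$, and

$$\mathbb E|h-g|\le Z\varepsilon+2^{-m}\le D^{-26}.\tag{12}$$

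Estimate $\mathrm{err}_h(u)$ for every $u$, to within $D^{-12}/3$, by evaluating $h$ and $g$ at random points. By Hoeffding's inequality, $2^{O(m)}$ evaluations make all the estimates this accurate with probability $0.99$. List the strings whose estimate is at least $2D^{-12}/3$. If there are more than $2^m/10$ of them, or an earlier step did not finish, return the empty list.

With probability at least $2/3-0.04>0.6$, condition (1), the conclusion of Theorem 1 and all the estimates hold together. In that case $u^*$ is listed. Every listed string has $\mathrm{err}_h(u)\ge D^{-12}/3$, so by (12) the listed fraction is at most $3D^{-14}<1/10$. □

The reduction knows $g$ and $Z$. The argument would therefore still apply if the learner were told every term of the target except one, together with its coefficient.

### 4.2 From short lists to an assignment

**Lemma 5** *There is an absolute constant $c_0$ with the following property. Let $N=c_0\ell$ and $m\le\ell$, let $(N,m)$ be admissible, and suppose there is a learner as in Lemma 4. Then the unique assignment problem of size $\ell$ can be solved with probability at least $4/5$ in time $2^{O(m)}$. The constant in the exponent is absolute.*

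*Proof* Let $\varphi$ be the formula and $z$ its satisfying assignment. Let $\chi$ be a hash function from (F3). We apply it to shorter strings by padding them with zeros. For each $j$, consider the statement

$$\varphi(z')\ \text{ and }\ u=\chi(z'_1\cdots z'_j).$$

It can be written as a 3-CNF $\Psi(u,v)$, where $v$ consists of $z'$ and the values of the gates computing $\chi$. For a suitable $c_0$, this formula has at most $N$ clauses and at most $N$ variables $v$, which we pad to exactly $N$. The formula $\Psi(u,\cdot)$ is satisfiable precisely for $u^*=\chi(z_1\cdots z_j)$.

Run Lemma 4 independently $O(\log\ell)$ times, and keep the strings that occur in at least half of the lists. The resulting set $\mathcal L$ has size at most $2^m/5$. It contains $u^*$ except with probability $1/(10\ell)$.

We maintain a set of at most $Q=(20\ell)^22^m$ candidates for the prefix $z_1\cdots z_j$, starting with the empty prefix. To increase $j$, extend every candidate in both ways. If there are now more than $Q$ candidates, draw a fresh $\chi$, compute $\mathcal L$, and keep the candidates whose hash lies in $\mathcal L$. Abort if more than $Q$ remain.

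Consider the distribution of the hash of a uniformly chosen candidate. By pairwise independence, its expected squared Euclidean distance from the uniform distribution is at most $1/Q$. Its expected total variation distance from uniform is thus at most $\frac12\sqrt{2^m/Q}=1/(40\ell)$. Except with probability $1/(10\ell)$, this distance is at most $1/4$. Every set of at most $2^m/5$ hash values then retains at most a fraction $1/5+1/4<1/2$ of the candidates, and we do not abort.

Over the at most $\ell$ rounds, the probability of aborting or losing the true prefix is at most $1/5$. At the end we test each remaining candidate against $\varphi$. The total time is $2^{O(m)}$, because $\ell\le N\le2^m$. □

### 4.3 The lower bounds

It remains to choose $m$. The size and inverse accuracy of the learning problem are $M=(m/b)^{O(b)}$, while the learner is allowed time $2^m/100$. The latter grows much faster with $m$.

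**Theorem 2** *The following hold even for targets in which every term but one has at most $14\log n$ literals.*

*(a) If there is a valid learner of cost polynomial in $n$, $t$ and $1/\varepsilon$, then* NP = RP.

*(b) If there is a valid learner of cost $\exp(\log^{O(1)}(nt/\varepsilon))$, then SAT has a randomized quasi-polynomial time algorithm.*

*(c) Under randomized ETH, there is a constant $\gamma>0$ such that no valid learner has cost $O(2^{\gamma n})$ for $t=1/\varepsilon=\lceil n^{40\log n}\rceil$.*

*Proof* By (4), the targets (11) have the stated form. Take $\ell$ sufficiently large and $N=c_0\ell$.

(a) Let the cost be at most $(nt/\varepsilon)^d$, with $d\ge1$. Choose an integer constant $\sigma\ge82d\log(13824\sigma)$, and put $m=\sigma b$. Then $D=(13824\sigma)^b$ and $D^{82d}\le2^m$, so $(N,m)$ is admissible. Since $n\le D$, the cost at $t=1/\varepsilon=M$ is at most $D^{81d}\le2^m/100$. Lemma 5 solves the unique assignment problem in time $2^{O(\sigma b)}=\mathrm{poly}(\ell)$. Assignments can be verified, so (F1) gives NP = RP.

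(b) Let the cost be at most $\exp(\log^d(nt/\varepsilon))$, with $d\ge1$, and put $m=\lceil\log^{2d+1}N\rceil$. Since $\log M=O(\log^2N)$, the pair $(N,m)$ is admissible. The cost at $t=1/\varepsilon=M$ is $\exp(O(\log^{2d}N))\le2^m/100$. Apply Lemma 5 and (F1).

(c) Let $\gamma>0$ be a small constant, and put $m=\lceil202\gamma N\rceil$. For $\gamma$ small enough, $K\le N$ and $m\le\ell$. Moreover,

$$M\le(6N)^{40b}\le n^{40\log n}\le2^m ,$$

so $(N,m)$ is admissible. Since $n\le201N$, a cost of $O(2^{\gamma n})$ is at most $2^m/100$. Lemma 5 then solves the unique assignment problem in time $2^{O(\gamma\ell)}$, with an absolute constant in the exponent. For $\gamma$ small enough this contradicts (F2). □

## 5 When learning is easier

We now show which features of the problem the lower bounds depend on. The algorithms in this section use standard methods and are included for comparison.

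### 5.1 Short terms, or outputs that may be negative

The first algorithm is the low-degree estimator of Linial et al. (1993), followed by a shift.

**Proposition 1** *A valid MLR whose terms have at most $k$ literals can be learned, with a valid MLR as output, in time $n^{O(k)}\mathrm{poly}(1/\varepsilon)$.*

*Proof* The density $F=2^nP$ has Fourier degree at most $k$. There are $Q\le(n+1)^k$ coefficients of that degree, and each is the expectation of a parity under $P$. Estimate them from $\lceil(12Q/\varepsilon)^2\rceil$ samples. The expected sum of the absolute errors is at most $\varepsilon/12$. With probability $2/3$, the resulting polynomial $\tilde F$ therefore satisfies $|\tilde F-F|\le\varepsilon/4$ everywhere. Then $(\tilde F+\varepsilon/4)/(1+\varepsilon/4)$ is nonnegative, has mean one, and differs from $F$ by at most $\varepsilon$ on average. □

For a general density $F$, the same estimator approximates the orthogonal projection of $F$ onto degree at most $k$. For the targets (11) and $k=\lfloor14\log n\rfloor$, this projection is within $2^{-m/2}$ of $F$ in root mean square. Indeed, only the summand $\mathbf 1[u=u^*]/Z$ can have larger degree.

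In Theorem 2(c) we have $m=\Theta(n)$, so $2^{-m/2}$ is negligible compared with $\varepsilon$. Those targets can thus be learned to the required accuracy in time $n^{O(\log n)}$, by an MLR that may take negative values.

Replacing the negative values by zero gives an accurate nonnegative function that is easy to evaluate. Some restriction on the output, such as the bound on width, is therefore necessary in Theorem 2(c) for these targets.

### 5.2 Positive coefficients

The second algorithm follows the plan of Roth and Samdani (2009): take closed patterns as terms, then optimize the likelihood. De et al. (2015) similarly obtain candidate terms from small sets of samples when learning from satisfying assignments of a DNF.

**Proposition 2** *A positive MLR with $t$ terms can be learned, with a positive MLR as output, in time $(nt/\varepsilon)^{O(\log(nt))}$.*

*Proof* Write $P$ as a mixture of uniform distributions on $t$ subcubes. Put $\varepsilon'=\varepsilon^2/(80n)$ and $d=\lceil\log(200nt)\rceil$. Call a component *heavy* if its weight is at least $\varepsilon'/t$.

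With probability $0.99$, a sample of size $S=O(dt/\varepsilon')$ contains $d$ points from every heavy component. The smallest subcube containing $d$ independent points of a component is that component's subcube, except with probability $n2^{1-d}\le1/(100t)$. Form this subcube for every choice of $d$ sample points, and add the whole cube. Let $U_1,\dots,U_Q$ be the uniform distributions on these $Q\le S^d+1$ subcubes. With probability $0.98$ they include every heavy component.

Move the weight of the other components to the whole cube. By joint convexity, the resulting mixture $P'$ has $\mathrm{KL}(P\,\|\,P')\le\varepsilon'n$. Mixing it with weight $\varepsilon'$ of the average of the $U_j$ adds at most $2\varepsilon'$ to the divergence, and makes every weight at least $\varepsilon'/Q$.

On weight vectors $c$ with this lower bound, the loss $-\ln\sum_jc_jU_j(x)$ is convex, with partial derivatives bounded by $Q/\varepsilon'$. Run projected gradient descent on fresh samples and average the iterates. For a convex loss, the expected excess after $J$ steps is at most a constant times the diameter of the domain times the gradient bound, divided by $\sqrt J$ (Zinkevich 2003). After $\mathrm{poly}(Q/\varepsilon')$ steps, the expected divergence is thus at most $\varepsilon'(n+3)\le4\varepsilon'n$.

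With probability $0.9$ the divergence is at most $40\varepsilon'n$. Pinsker's inequality then bounds the $L_1$ error by $\sqrt{80\varepsilon'n}=\varepsilon$. □

### 5.3 Summary of the bounds

The empirical distribution of $O(2^n/\varepsilon^2)$ samples is a positive MLR, and with probability $2/3$ it is within $\varepsilon$ of the target. Table 1 compares this with the other bounds.

**Table 1** Time needed for learning when $t=1/\varepsilon=\lceil n^{40\log n}\rceil$. The lower bound assumes randomized ETH.

| Target | Output | Time |
|---|---|---|
| Positive MLR | Positive MLR | $\exp(O(\log^4n))$ |
| Valid MLR, all terms of length $O(\log n)$ | Valid MLR | $n^{O(\log n)}$ |
| Targets in the proof of Theorem 2(c) | MLR that may be negative | $n^{O(\log n)}$ |
| The same targets | Valid MLR, or any output satisfying (1) | $2^{\Omega(n)}$ |
| Any distribution | Positive MLR | $2^{n+o(n)}$ |

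## 6 Conclusion

We proved that learning MLR with arbitrary coefficients and valid output is NP-hard under randomized reductions. Under randomized ETH, it takes exponential time for quasi-polynomial size and inverse accuracy. Under that hypothesis, the restriction to positive coefficients adopted by Roth and Samdani reduces the running time at these parameters from exponential to quasi-polynomial. One term of negligible mass is enough to cause the difficulty.

Two questions remain. Our reductions need the error to tend to zero, and they do not determine the complexity of valid learning at constant error. They also do not give a lower bound of $2^{n^{\Omega(1)}}$ when $t$ and $1/\varepsilon$ are both polynomial in $n$.
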